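# A Short Proof That Linear 2SLS Averages Complier Effects under Separable Compliance

Claude

*Autonomous unpublished manuscript*

**Contents**

A. Linear 2SLS with separable compliance
B. Units that respond to several instruments
C. An example with four unentangled instruments
D. Proofs

## A. Linear 2SLS with separable compliance

Consider a binary treatment and $J$ binary instruments that enter the first stage of two-stage least squares (2SLS) without interactions. Under the monotonicity condition of Imbens and Angrist (1994), instrumenting with the propensity score yields a convex combination of local average treatment effects. When monotonicity is imposed only one instrument at a time, some weights can be negative (Mogstad, Torgovitsky and Walters 2021). Theorem SM1 of Goff (2019), which I take as the main theorem of that supplement, restores convexity for linear 2SLS. It requires that no unit respond to more than one instrument and that each instrument covary nonnegatively with treatment.

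This note proves that theorem in one paragraph, for every $J$, using only independence and the normal equations of least squares. The idea is to write each unit's outcome as a linear function of the instruments, after which the first-stage coefficients never have to be computed. Sections B and C concern the supplement's other theorem, SM2, and are not needed for this proof.

Unit $i$ has instruments $Z_i\in\{0,1\}^J$, potential treatments $D_i(z)\in\{0,1\}$, and integrable potential outcomes $Y_i(0),Y_i(1)$. We observe $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i)$, so exclusion is built into the notation. Write $C$ and $V$ for covariance and variance. Let $\Delta_i=Y_i(1)-Y_i(0)$, and let $D_i^j(a)=D_i(a,Z_{-j,i})$ be treatment when instrument $j$ is set to $a$ and the others keep their realized values. Define

$$R_{ji}=\mathbb 1\big(D_i^j(1)>D_i^j(0)\big),\qquad p_j=E[R_{ji}],\qquad SLATE_j=E[\Delta_i\mid R_{ji}=1].$$

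Terms with $p_j=0$ receive zero weight below and are omitted.

Let $H_i$ be the demeaned fitted value from the linear projection of $D_i$ on a constant and $Z_i$. The projection residual is uncorrelated with each instrument, so

$$E[H_i]=0,\qquad E[H_iZ_{ji}]=C(D_i,Z_{ji})\quad\text{for all } j. \tag{1}$$

The linear 2SLS estimand is

$$\rho_{2sls}=\frac{E[H_iY_i]}{E[H_iD_i]}.$$

Its denominator equals $V(H_i)$, which is assumed positive so that the estimand exists.

The assumptions are Goff's, and I keep his numbering.

**Assumption 1 (independence).** *$(Y_i(0),Y_i(1),D_i(\cdot))$ is independent of $Z_i$.*

**Assumption 2 (vector monotonicity).** *Almost surely, $D_i(z)$ is nondecreasing in every coordinate of $z$.*

**Assumption 2\* (aligned covariances).** *Assumption 2 holds, and $C(D_i,Z_{ji})\ge 0$ for every $j$.*

**Assumption 4 (separable compliance).** *Almost surely, $D_i(z)$ depends on at most one coordinate of $z$. That coordinate may differ across units.*[^1]

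The result to be proved is:

**Theorem 1 (Goff 2019, Theorem SM1).** *Under Assumptions 1, 2\* and 4,*

$$\rho_{2sls}=\sum_{j=1}^J w_j\cdot SLATE_j,\qquad w_j=\frac{p_j\,C(D_i,Z_{ji})}{\sum_{k=1}^J p_k\,C(D_i,Z_{ki})}. \tag{2}$$

*The weights are nonnegative and add to one.*

*Proof.* See Section D.1. □

**Discussion:** Goff's proof expands the *fitted value* as $H_i=\sum_j\pi_j(Z_{ji}-E[Z_{ji}])$, which makes 2SLS a combination of single-instrument Wald ratios. Each ratio mixes all the complier groups, and this mixing must then be undone. Apart from a warm-up with $J=2$, his argument has three stages:

1. It decomposes the $2J$ single-instrument contrasts of $Y_i$ and $D_i$ across compliance groups.
2. It solves a $J\times J$ linear system to obtain $\pi_j=p_j$.
3. It exchanges a double sum and recombines the covariances between instruments.

The proof here expands the *outcome* instead, and then (1) supplies the weights directly. None of the three stages is needed, and covariances between instruments never appear. In particular, the covariance matrix of the instruments may be singular.

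The ingredients have precedents. Treating the first stage as a random-coefficient equation is standard for one instrument (Angrist and Pischke 2009; Huntington-Klein 2020). The closest algebra I know is that of Masten and Poirier (2021), who express 2SLS as a weighted combination of the ratios of reduced-form to first-stage coefficients. One could deduce Theorem 1 from their identity after identifying both coefficient vectors. One could also start from the general decomposition over compliance groups in Goff (2019, Section C.5), or from the two-level decomposition of Chow and Kasahara (2026, Propositions 1 and 4). Each of these routes first establishes a general identity and then evaluates its terms. Section D.1 needs no such preliminary result.

Goff's corollary for the saturated first stage follows from the same expansion.

**Corollary to Theorem 1.** *Let $P(Z_i)=E[D_i\mid Z_i]$. Under the assumptions of Theorem 1, $C(Y_i,P(Z_i))/V(P(Z_i))=\rho_{2sls}$.*

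*Proof.* Equation (3) below, with $Y_i(d)=d$, gives $P(Z_i)=E[D_i(\mathbf 0)]+\sum_jp_jZ_{ji}$. As Goff observes, a propensity score of this form is its own linear projection. Hence $P(Z_i)=E[D_i]+H_i$. □

## B. Units that respond to several instruments

Goff's second theorem replaces separable compliance with the following condition.

**Assumption 5 (unentangled instruments).** *For every $j$, the pair $(D_i^j(0),D_i^j(1))$ is independent of $Z_{ji}$.*

Theorem SM2, in the version dated October 8, 2019, asserts that Assumptions 1, 2\* and 5 also make $\rho_{2sls}$ a convex combination of the $SLATE_j$. This is false in that generality.

**Proposition 1.** *There is a population with four instruments having full support in which Assumptions 1, 2\* and 5 hold, every $SLATE_j$ is $0$ or $1$, and $\rho_{2sls}=-1/98$.*

*Proof.* See Section C. □

The leading case of Assumption 5 is mutual independence of the instruments, and there the conclusion is correct. The proof of Theorem 1 covers this case and a range of intermediate ones.

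**Assumption 6 (separable compliance within independent blocks).** *The instruments are partitioned into mutually independent blocks. Almost surely, $D_i(z)$ depends on at most one coordinate from each block.*

With a single block this is Assumption 4. With $J$ blocks it says only that the instruments are independent.

**Theorem 2.** *Under Assumptions 1, 2\* and 6, equation (2) holds with nonnegative weights that add to one. If the instruments are mutually independent, Assumption 2 can replace Assumption 2\*.*

*Proof.* See Section D.2. □

**Discussion:** Related results allow any monotone response pattern but require positive dependence among the instruments. Chow and Kasahara (2026, Proposition 3) obtain nonnegative weights in this way for single-instrument Wald ratios, and Yu (2026, Proposition 1) does so for the saturated first stage. Theorem 2 concerns the linear first stage and permits negative dependence within a block, subject to Assumption 2\*.

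## C. An example with four unentangled instruments

This section proves Proposition 1. The subscript $i$ is suppressed.

Set $u(0,0)=-2$, $u(0,1)=u(1,0)=1$ and $u(1,1)=0$, and let

$$P(Z=z)=\tfrac1{16}\Big(1+\tfrac25\,u(z_1,z_2)\,u(z_3,z_4)\Big),\qquad z\in\{0,1\}^4.$$

All sixteen numbers are positive. Because $u$ sums to zero, they define a distribution under which each of the pairs $(Z_1,Z_2)$ and $(Z_3,Z_4)$ is uniform on $\{0,1\}^2$. Writing $\langle\cdot\rangle$ for the uniform average over $\{0,1\}^2$, any functions $f$ and $g$ satisfy

$$C\big(f(Z_1,Z_2),\,g(Z_3,Z_4)\big)=\tfrac25\langle fu\rangle\langle gu\rangle.$$

We have $\langle z_1u\rangle=\langle z_2u\rangle=1/4$ and $\langle z_1z_2u\rangle=0$. Thus instruments from different pairs have covariance $1/40$. The binary variable $Z_1Z_2$ is uncorrelated with every function of $(Z_3,Z_4)$, and so is independent of that pair. Likewise, $Z_3Z_4$ is independent of $(Z_1,Z_2)$.

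Draw the unit's group from Table 1, independently of $Z$.

| group | share | $D(z)$ | $Y(0)$ | $Y(1)$ |
|---|---|---|---|---|
| first | $9/10$ | $z_1z_2$ | $0$ | $0$ |
| second | $1/10$ | $z_3z_4$ | $0$ | $1$ |

Table 1: The two compliance groups in the example.

Assumptions 1 and 2 hold by construction, and $(SLATE_1,\dots,SLATE_4)=(0,0,1,1)$.

To check Assumption 5, take $j=1$. The pair $(D^1(0),D^1(1))$ equals $(0,Z_2)$ in the first group and $(Z_3Z_4,Z_3Z_4)$ in the second. Each is independent of $Z_1$. Since the group is independent of $Z$, the mixture is independent of $Z_1$ too. The same reasoning applies to the other three instruments.

Using $C(Z_1Z_2,Z_1)=1/8$ and its symmetric counterparts,

$$\big(C(D,Z_j)\big)_{j}=\tfrac1{80}(9,9,1,1),\qquad \big(C(Y,Z_j)\big)_{j}=\tfrac1{80}(0,0,1,1).$$

In particular, Assumption 2\* holds. The first-stage coefficients are $\pi=\frac1{24}(11,11,-1,-1)$, because they solve the normal equations:

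$$\tfrac14\cdot\tfrac{11}{24}-\tfrac2{40}\cdot\tfrac1{24}=\tfrac9{80},\qquad -\tfrac14\cdot\tfrac1{24}+\tfrac2{40}\cdot\tfrac{11}{24}=\tfrac1{80}.$$

Therefore

$$\rho_{2sls}=\frac{\sum_j\pi_jC(Y,Z_j)}{\sum_j\pi_jC(D,Z_j)}=\frac{-2}{198-2}=-\frac1{98}.\qquad\square$$

The step that fails in Section F.3 of Goff (2019) is the replacement of $E[Z'y\mid D(z,Z_{-j})=d,\,Z_j=z]$ by $E[Z'y\mid Z_j=z]$. The discarded event depends on $Z_{-j}$. In the example, $D(0,Z_{-1})=1$ forces $Z_3=Z_4=1$.

## D. Proofs

### D.1 Proof of Theorem 1

A nondecreasing binary function of at most one binary coordinate is either constant or equal to that coordinate. So $D_i(\cdot)$ is either constant or one of the maps $z\mapsto z_j$, and $R_{ji}$ is the indicator that it is the $j$-th such map. In either case,

$$Y_i=Y_i(D_i(\mathbf 0))+\sum_{j}\Delta_iR_{ji}\cdot Z_{ji}. \tag{3}$$

The intercept and slopes in (3) are functions of $(Y_i(0),Y_i(1),D_i(\cdot))$, so they are independent of $Z_i$ by Assumption 1. Multiply by $H_i$, which is a function of $Z_i$, take expectations, and use (1):

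$$E[H_iY_i]=\sum_jE[\Delta_iR_{ji}]\,E[H_iZ_{ji}]=\sum_j p_j\,C(D_i,Z_{ji})\,SLATE_j. \tag{4}$$

Taking $Y_i(d)=d$ in (4) gives $E[H_iD_i]=\sum_jp_j\,C(D_i,Z_{ji})$, whose terms are nonnegative by Assumption 2\*. Dividing proves the theorem. □

### D.2 Proof of Theorem 2

Since $H_i$ is linear in the demeaned instruments, we can write $H_i=\sum_BH_{Bi}$, where $H_{Bi}$ is a mean-zero function of the instruments $Z_{Bi}$ in block $B$. Independence of the blocks and (1) give $E[H_{Bi}Z_{ji}]=C(D_i,Z_{ji})$ for $j\in B$.

Fix $B$ and hold the other instruments $Z_{-B,i}$ at their realized values. The map $z_B\mapsto D_i(z_B,Z_{-B,i})$ is constant or equal to one coordinate, so as in (3),

$$Y_i=Y_i\big(D_i(\mathbf 0,Z_{-B,i})\big)+\sum_{j\in B}\Delta_iR_{ji}\cdot Z_{ji}. \tag{5}$$

The intercept and slopes are functions of $(Y_i(0),Y_i(1),D_i(\cdot),Z_{-B,i})$, which is independent of $Z_{Bi}$ by Assumptions 1 and 6. Hence

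$$E[H_{Bi}Y_i]=\sum_{j\in B}p_j\,C(D_i,Z_{ji})\,SLATE_j.$$

Summing over blocks gives (4), and the proof ends as before.

If the instruments are mutually independent, take each block to be a singleton. Then (5) with $Y_i(d)=d$ gives $C(D_i,Z_{ji})=p_jV(Z_{ji})\ge0$. The derivation of (5) did not use the signs of these covariances, so Assumption 2\* follows from Assumption 2. □

[^1]: Full support of $Z_i$ is not assumed. Goff phrases Assumption 4 over the support of the other instruments and uses it to partition units into always-takers, never-takers and $Z_j$ compliers. If $D_i(\cdot)$ is restricted only on the support, read $R_{ji}$ as the indicator of the $Z_j$ complier group, as his proof does. Section D.1 is then unchanged, with $D_i(\mathbf 0)$ read as the always-taker indicator.
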